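# Solvability of systems of variational inequalities with continuous block $P_0$ mappings in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finitely many coupled variational inequalities on weakly compact convex subsets of Banach spaces. We prove that the system has a solution if its mapping is norm continuous and block $P_0$. This means that any two distinct points satisfy the monotonicity inequality in at least one block in which they differ. No weak continuity or norm compactness is assumed, and the coupling need not be small. For continuous mappings, this extends the Browder–Hartman–Stampacchia theorem to a class in which Minty's lemma fails.

In reflexive spaces, it follows that every continuous norm-coercive block $P_0$ mapping is surjective. In Hilbert spaces, it follows that a self-mapping of a finite product of bounded closed convex sets has a fixed point if its matrix of local Lipschitz constants has spectral radius at most one at each point.

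These solutions cannot in general be obtained by iteration. No deterministic method based on evaluations converges strongly for all uniquely solvable systems of two such inequalities in $\ell_2$, and none converges weakly for all such systems of three.

**MSC:** 47J20; 47H05; 47H10; 65K15

**Keywords:** systems of variational inequalities; $P_0$ mappings; fixed points; regularization; projection methods

## 1 Introduction

A single variational inequality with a continuous monotone mapping is solvable on every weakly compact convex set [1–3]. For systems, the theory of projection methods requires much more. Verma [4], Chang, Lee and Chan [5], and Ke and Ma [6] assume that a solution exists and impose uniform contraction estimates. This paper asks how far those estimates can be weakened, first for the existence of a solution and then for its approximation.

Let $X_1,\dots,X_m$ be real Banach spaces and let $C_i\subset X_i$ be nonempty, closed and convex. Put $X=\prod X_i$ and $C=\prod C_i$. Products carry the maximum norm. Given $F_i:C\to X_i^*$, write $F=(F_1,\dots,F_m)$. The problem is to find $x\in C$ such that

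$$\langle F_i(x),\,y-x_i\rangle\ge 0,\qquad \forall y\in C_i,\quad i=1,\dots,m. \tag{1.1}$$

Its solution set is denoted by $\operatorname{Sol}(F,C)$. The following cases will be of interest.

(1) For $m=1$, (1.1) is the classical variational inequality.

(2) For $C=X$, it is the equation $F(x)=0$.

(3) If the $X_i$ are Hilbert spaces and $F=I-S$ with $S:C\to C$, it is the fixed point problem $x=S(x)$. To see this, take $y=S_i(x)$.

(4) Let $K$ be a closed convex subset of a Hilbert space $H$, with metric projection $P_K$. The system studied in [6] is

$$g_1(x)=P_K\bigl(f_1(y)-\lambda T_1(y,x)\bigr),\qquad g_2(y)=P_K\bigl(f_2(x)-\mu T_2(x,y)\bigr). \tag{1.2}$$

Its solutions are the fixed points of the mapping $S=(S_1,S_2)$ given by

$$\begin{aligned}S_1(x,y)&=x-g_1(x)+P_K\bigl(f_1(y)-\lambda T_1(y,x)\bigr),\\ S_2(x,y)&=y-g_2(y)+P_K\bigl(f_2(x)-\mu T_2(x,y)\bigr).\end{aligned} \tag{1.3}$$

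In finite dimensions, the standard substitute for monotonicity in a system is the $P_0$ property [7; 8, Section 3.5]:

$$\text{for all } x\ne y \text{ in } C \text{ there is } i \text{ with } x_i\ne y_i \text{ and } \langle F_i(x)-F_i(y),\,x_i-y_i\rangle\ge0. \tag{1.4}$$

It holds for monotone mappings, also after positive weights are attached to the blocks. It also holds for triangular systems that are monotone in each diagonal block, whatever the coupling. It is exactly the condition under which strictly convex regularization gives uniqueness on every product subset (Remark 3.1). The index $i$ may depend on the pair, so there need be no order in which the inequalities can be solved one after another.

The finite-dimensional theory of (1.4) rests on compactness and degree [8, 9]. Infinite-dimensional existence theorems for (1.1) use weak continuity [10], pseudomonotonicity [11], or a weighted form of monotonicity and Minty's lemma [12]. These arguments identify a weak limit of approximate solutions as a solution, and that step is false under (1.4).

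For example, let $B$ be the closed unit ball of $\ell_2$, with standard basis $(e_n)$. The mapping $F(x,t)=(0,\,t-\|x\|)$ on $B\times[0,1]$ satisfies (1.4). The points $(e_n,1)$ solve (1.1), but their weak limit $(0,1)$ does not.

We prove the following results.

- If $F$ is norm continuous and satisfies (1.4), and the $C_i$ are weakly compact, then (1.1) has a solution (Theorem 3.1).
- For such $F$ on closed convex sets in reflexive spaces, a priori bounds on the solutions imply their existence. In particular, norm coercivity implies surjectivity (Theorem 3.2).
- In Hilbert spaces we obtain a fixed point theorem for finite products (Corollaries 3.1 and 3.2). For bounded $K$, under a self-mapping or coercivity assumption, the contraction condition of [6] is needed for existence only pointwise, and equality is allowed (Corollary 3.3).
- At this level of generality, no deterministic method based on evaluations converges strongly to the solution, even for two inequalities with a unique solution (Theorem 3.3).

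To our knowledge, these results are new. Theorem 3.1 is proved by a finite sequence of regularizations, each of which forces a new set of blocks to converge in norm. Since there are only $2^m$ sets of blocks, the process ends with convergence in all blocks. The finiteness of $m$ and the norm continuity of $F$ are both used, and we make no claim without them.

## 2 Preliminaries

Continuity always refers to the norm topologies. Weak convergence is denoted by $\rightharpoonup$.

**Definition 2.1** The mapping $F$ is *block $P_0$* if it satisfies (1.4).

This property is preserved when a constant is subtracted from $F$, and when the $C_i$ are replaced by convex subsets.

**Lemma 2.1** [13] *A Banach space that is the closed linear span of a weakly compact set has an equivalent locally uniformly convex norm. Such a norm is strictly convex. Moreover, $u_\alpha\rightharpoonup u$ and $\|u_\alpha\|\to\|u\|$ imply $u_\alpha\to u$.*

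Lemma 2.1 applies to every reflexive space. If $C_i$ is weakly compact, we may replace $X_i$ by the closed span of $C_i$ and apply it there. Neither (1.1) nor (1.4) is affected. We therefore assume in Lemmas 2.2–2.4 and Theorems 3.1–3.2 that each $X_i$ carries such a norm. We also fix a point $a\in C$.

**Definition 2.2**

(1) A convex Lipschitz function $\psi:X_i\to\mathbb R$ is a *Kadec function* if every bounded net with $u_\alpha\rightharpoonup u$ and $\psi(u_\alpha)\to\psi(u)$ converges in norm.

(2) A *regularizer* is a tuple $\phi=(\phi_1,\dots,\phi_m)$ of strictly convex Kadec functions with $\phi_i\ge0=\phi_i(a_i)$.

(3) A sequence of regularizers is *vanishing* if its Lipschitz constants tend to zero.

(4) A point $x\in C$ *satisfies $V_i(\psi)$* if

$$\langle F_i(x),\,y-x_i\rangle+\psi(y)-\psi(x_i)\ge0,\qquad\forall y\in C_i.$$

It *solves $V(\phi)$* if it satisfies $V_i(\phi_i)$ for every $i$.

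An example of a regularizer is $\beta_i(u)=(1+\|u-a_i\|^2)^{1/2}-1$. The sequence $\beta/n$ is vanishing.

**Lemma 2.2** *The distance to a nonempty compact convex set is a Kadec function. The sum of a Kadec function and a convex Lipschitz function is a Kadec function.*

*Proof* Let $d$ be the distance to the compact convex set $K$, and let $u_\alpha\rightharpoonup u$ with $d(u_\alpha)\to d(u)$. Every subnet has a further subnet along which nearest points $k_\alpha\in K$ converge to some $k\in K$. Along it,

$$\lim\|u_\alpha-k\|=d(u)\le\|u-k\|\le\liminf\|u_\alpha-k\|.$$

Lemma 2.1 gives $u_\alpha\to u$, which proves the first assertion.

In the second assertion both summands are weakly lower semicontinuous. Convergence of their sum to its value at $u$ therefore forces the same for each summand. □

The next lemma adapts the usual compactness argument for operators of type $(S_+)$.

**Lemma 2.3** *Let the $C_i$ be weakly compact, let $F$ be continuous and block $P_0$, and let $\psi_1,\dots,\psi_m$ be Kadec functions. Suppose that a net $(w^\alpha)$ in $C$ satisfies*

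$$\liminf_\alpha\bigl[\langle F_i(w^\alpha),\,y-w_i^\alpha\rangle+\psi_i(y)-\psi_i(w^\alpha_i)\bigr]\ge0 \tag{2.1}$$

*for every $i$ and every $y\in C_i$. Then a subnet converges in norm to a solution of $V(\psi)$. For a sequence, the subnet can be taken to be a subsequence.*

*Proof* Pass to a subnet such that $w^\alpha\rightharpoonup w$ and $\psi_i(w_i^\alpha)\to\ell_i$ for every $i$. For sequences, use the Eberlein–Šmulian theorem. Then $\ell_i\ge\psi_i(w_i)$. Put

$$N=\{i:\ell_i>\psi_i(w_i)\}.$$

For $i\notin N$ we have $w_i^\alpha\to w_i$ in norm.

Suppose that $N\neq\emptyset$. Define $v^\alpha\in C$ by $v_i^\alpha=w_i$ for $i\in N$ and $v_i^\alpha=w_i^\alpha$ for $i\notin N$. Then $v^\alpha\to w$, so $F(v^\alpha)\to F(w)$ in norm. Hence

$$\langle F_i(v^\alpha),\,w_i^\alpha-w_i\rangle\to0.$$

Taking $y=w_i$ in (2.1), we obtain

$$\limsup_\alpha\,\langle F_i(w^\alpha)-F_i(v^\alpha),\,w_i^\alpha-v_i^\alpha\rangle\le\psi_i(w_i)-\ell_i<0,\qquad i\in N.$$

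Eventually all these pairings are negative, while $w^\alpha$ and $v^\alpha$ agree outside $N$. This contradicts (1.4).

Thus $w^\alpha\to w$ in norm, and we may pass to the limit in (2.1). □

**Lemma 2.4** *Let the $C_i$ be weakly compact, let $F$ be continuous and block $P_0$, and let $\phi$ be a regularizer.*

(1) *If $x$ and $x'$ both satisfy $V_i(\phi_i)$ and $x_i\ne x_i'$, then $\langle F_i(x)-F_i(x'),\,x_i-x_i'\rangle<0$.*

(2) *$V(\phi)$ has exactly one solution.*

(3) *If $F$ is replaced by $F-q$, this solution depends continuously on $q\in\prod X_i^*$.*

*Proof* (1) Test both inequalities at $h=(x_i+x_i')/2$ and add them. This gives

$$-\tfrac12\langle F_i(x)-F_i(x'),\,x_i-x_i'\rangle\ge\phi_i(x_i)+\phi_i(x_i')-2\phi_i(h)>0.$$

(2) Uniqueness follows from (1) and (1.4). For existence, let $E\subset C$ be finite and nonempty, and put $C^E=\prod_i\operatorname{conv}\{x_i:x\in E\}$. The mapping

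$$x\mapsto\operatorname*{argmin}_{y\in C^E}\ \sum_i\bigl[\langle F_i(x),y_i\rangle+\phi_i(y_i)\bigr]$$

is a single-valued continuous self-mapping of $C^E$. By Brouwer's theorem it has a fixed point $w^E$. The net $(w^E)$, ordered by inclusion, satisfies (2.1) with $\psi=\phi$. Lemma 2.3 gives a solution.

(3) If $q^n\to q$, the corresponding solutions satisfy (2.1) for $F-q$. Apply Lemma 2.3 and uniqueness. □

The next lemma shows that (1.4) is a local property. It is a version for continuous mappings of a classical fact about Jacobians [7, 14].

**Lemma 2.5** *Let $F$ be continuous. Suppose that for every $\varepsilon>0$ each point of $C$ has a relative neighbourhood in which any two distinct points $x,y$ have an index $i$ with $x_i\ne y_i$ and*

$$\langle F_i(x)-F_i(y),\,x_i-y_i\rangle\ge-\varepsilon\|x_i-y_i\|^2.$$

*Then $F$ is block $P_0$.*

*Proof* Call a continuous mapping $f:[0,1]^k\to\mathbb R^k$ *locally strict* if each point has a neighbourhood in which any two distinct points $t,t'$ satisfy

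$$(f_i(t)-f_i(t'))(t_i-t_i')>0\quad\text{for some } i.$$

We first show by induction that the variational inequality of such an $f$ on $[0,1]^k$ has exactly one solution. The case $k=0$ is trivial.

Fix the last coordinate $s$. The first $k-1$ inequalities have a unique solution $v(s)$, and $v$ is continuous by compactness and uniqueness. For two points $(v(s),s)$ and $(v(s'),s')$, the products above are nonpositive for $i<k$. Hence $s\mapsto f_k(v(s),s)$ is locally strictly increasing, and therefore strictly increasing. The last inequality then has exactly one solution.

Now suppose that $x,y$ violate (1.4). Put $d=y-x$ and $J=\{i:d_i\ne0\}$. For $t\in[0,1]^J$ and $i\in J$, define

$$f_i(t)=\bigl\langle F_i\bigl(x+(t_jd_j)_j\bigr),\,d_i\bigr\rangle+2\varepsilon\|d_i\|^2t_i-c_i,$$

where the blocks outside $J$ stay fixed. By hypothesis, $f$ is locally strict. For small $\varepsilon>0$ we have $f_i(\mathbf 1)<f_i(\mathbf 0)$ for all $i\in J$. The constants $c_i$ can thus be chosen so that $f_i(\mathbf 1)\le0\le f_i(\mathbf 0)$. Both $\mathbf 0$ and $\mathbf 1$ are then solutions, a contradiction. □

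**Definition 2.3** Let $S:C\to X$ and $x\in C$. Define

$$\gamma_{ij}(x)=\inf_{r>0}\ \sup\frac{\|S_i(y)-S_i(y')\|}{\|y_j-y_j'\|}.$$

The supremum is over distinct $y,y'\in C$ that lie within distance $r$ of $x$ and differ only in block $j$; an empty supremum is zero. If all these numbers are finite, $\Gamma(x)=(\gamma_{ij}(x))$ is called the *gain matrix* of $S$ at $x$. Its spectral radius is denoted by $\rho(\Gamma(x))$.

**Lemma 2.6** *Let the $X_i$ be Hilbert spaces. If $S:C\to X$ has a gain matrix with $\rho(\Gamma(x))\le1$ at every $x\in C$, then $I-S$ is continuous and block $P_0$.*

*Proof* Fix $x$ and $\varepsilon>0$. Choose a matrix $G$ with $G_{ij}>\gamma_{ij}(x)$ for all $i,j$ and $\rho(G)<1+\varepsilon$. Changing one block at a time, we find that all $y,y'$ near $x$ satisfy

$$\|S_i(y)-S_i(y')\|\le(Gs)_i,\qquad s_j=\|y_j-y_j'\|.$$

In particular, $S$ is continuous.

If $s\ne0$, there is an $i$ with $s_i>0$ and $(Gs)_i\le(1+\varepsilon)s_i$. Otherwise $Gs\ge(1+\varepsilon)s$, which would give $\rho(G)\ge1+\varepsilon$. For this $i$, the Cauchy–Schwarz inequality gives the hypothesis of Lemma 2.5 for $I-S$. □

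**Lemma 2.7** (Kirszbraun's theorem [15]) *A Lipschitz mapping from a subset of a Hilbert space $H$ into $H$ extends to $H$ with the same Lipschitz constant.*

If the original values lie in a closed ball, projecting onto that ball gives an extension with values in the ball.

## 3 Main results

We begin with the existence theorem.

**Theorem 3.1** *Let $C_1,\dots,C_m$ be nonempty weakly compact convex subsets of real Banach spaces, and let $F$ be continuous and block $P_0$. Then* (1.1) *has a solution.*

*More precisely, with the conventions of Section 2, there is a vanishing sequence of regularizers $\phi^n$ such that the solutions of $V(\phi^n)$ converge in norm to a solution of* (1.1).

*Proof* Call a sequence $(z^n)$ *regularized* if $z^n$ solves $V(\chi^n)$ for some vanishing sequence $(\chi^n)$. A subsequence of a regularized sequence is regularized. Since $C$ is bounded, a regularized sequence satisfies

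$$\langle F_i(z^n),\,y-z_i^n\rangle\ge-\varepsilon_n,\qquad\forall y\in C_i,\quad i=1,\dots,m, \tag{3.1}$$

with $\varepsilon_n\to0$. If it converges in norm, its limit solves (1.1). We therefore assume that

$$\text{no regularized sequence has a norm convergent subsequence,} \tag{3.2}$$

and derive a contradiction.

A *configuration of length $l$* consists of a vanishing sequence $(\phi^n)$, distinct sets $\Sigma_1,\dots,\Sigma_l\subset\{1,\dots,m\}$, and sequences $(z^{j,n})_n$ for $j=1,\dots,l$, with the following properties.

(a) Each $(z^{j,n})_n$ is regularized and converges weakly to some $\bar z^j\in C$. Its own regularizers may differ from $\phi^n$.

(b) If $i\in\Sigma_j$, then $z_i^{j,n}\to\bar z_i^j$ in norm, and $z^{j,n}$ satisfies $V_i(\phi_i^n)$ for every $n$.

A configuration of length one exists: take $\Sigma_1=\emptyset$ and a weakly convergent subsequence of the solutions of $V(\beta/n)$. No configuration has length greater than $2^m$. It thus suffices to show that a configuration of length $l$ yields one of length $l+1$.

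*Step 1: a penalty.* For each $i$, define the compact convex sets

$$K_i=\operatorname{conv}\{a_i,\bar z_i^1,\dots,\bar z_i^l\},\qquad K_i^n=\operatorname{conv}\Bigl(K_i\cup\{z_i^{j,n}:\ j\le l,\ i\in\Sigma_j\}\Bigr).$$

Let $d_i$ and $d_i^n$ be the distance functions to these sets. By (b), $K_i^n\to K_i$ in the Hausdorff metric, so $d_i^n\to d_i$ uniformly.

Fix $\tau>0$. By Lemma 2.2, $\phi^n+\tau d^n$ is a regularizer. Let $w^n$ solve $V(\phi^n+\tau d^n)$. The sequence $(w^n)$ satisfies (2.1) with $\psi_i=\tau d_i$. By Lemmas 2.2 and 2.3, a subsequence converges in norm to a solution $w$ of $V(\tau d)$. Put

$$\Sigma=\{i:\ w_i\in K_i\}.$$

The penalty is nonnegative, and it vanishes at $z_i^{j,n}$ whenever $i\in\Sigma_j$. Therefore (b) gives

$$z^{j,n}\ \text{ satisfies }\ V_i(\phi_i^n+\tau d_i^n)\qquad\text{for all } n \text{ and all } i\in\Sigma_j. \tag{3.3}$$

*Step 2: the set $\Sigma$ is contained in no $\Sigma_j$.* Suppose that $\Sigma\subset\Sigma_j$. Write $z^n=z^{j,n}$ and $\bar z=\bar z^j$, and work along the subsequence on which $w^n\to w$. Put

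$$\Delta_i^n=\langle F_i(w^n)-F_i(z^n),\,w_i^n-z_i^n\rangle.$$

First let $i\in\Sigma_j$. By (3.3), both $w^n$ and $z^n$ satisfy $V_i(\phi_i^n+\tau d_i^n)$. Lemma 2.4(1) shows that either $w_i^n=z_i^n$ or $\Delta_i^n<0$.

Next let $i\notin\Sigma_j$. Then $i\notin\Sigma$, so $d_i(w_i)>0$. By (3.1),

$$\Delta_i^n\le-\langle F_i(w^n),\,z_i^n-w_i^n\rangle+\varepsilon_n.$$

Here $F_i(w^n)\to F_i(w)$ in norm and $z_i^n-w_i^n\rightharpoonup\bar z_i-w_i$. Moreover, $w$ satisfies $V_i(\tau d_i)$ and $d_i(\bar z_i)=0$. Hence

$$\limsup_n\Delta_i^n\le-\langle F_i(w),\,\bar z_i-w_i\rangle\le-\tau d_i(w_i)<0.$$

Thus, for large $n$, we have $\Delta_i^n<0$ in every block in which $w^n$ and $z^n$ differ. By (1.4), $w^n=z^n$. A subsequence of $(z^n)$ then converges in norm, contrary to (3.2).

*Step 3: the penalty tends to zero.* Apply Steps 1 and 2 with $\tau=1/k$ for $k=1,2,\dots$. Denote the resulting solutions, limits and sets by $w^{k,n}$, $\bar w^k$ and $\Sigma^{(k)}$.

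One set occurs as $\Sigma^{(k)}$ for infinitely many $k$. Call it $\Sigma_{l+1}$ and keep only those $k$. By Step 2, it differs from $\Sigma_1,\dots,\Sigma_l$. Choose increasing indices $n_k$ with $\|w^{k,n_k}-\bar w^k\|\le1/k$, and put

$$\tilde\phi^k=\phi^{n_k}+\tfrac1k\,d^{n_k},\qquad \tilde z^{j,k}=z^{j,n_k}\quad(j\le l),\qquad \tilde z^{l+1,k}=w^{k,n_k}.$$

The sequence $(\tilde\phi^k)$ is vanishing, because distance functions are $1$-Lipschitz. The old sequences retain (a), and they satisfy (b) for $\tilde\phi^k$ by (3.3).

The new point $\tilde z^{l+1,k}$ solves $V(\tilde\phi^k)$. For $i\in\Sigma_{l+1}$, its $i$th block lies within $1/k$ of the fixed compact set $K_i$. We can therefore pass to a subsequence along which these blocks converge in norm and the other blocks converge weakly. This is a configuration of length $l+1$, and the contradiction is established. □

**Remark 3.1** Condition (1.4) is necessary for the uniqueness property in Lemma 2.4 in the following sense. Suppose that $x,y$ violate (1.4), and put $d=y-x$. For each $i$ with $d_i\ne0$ we have

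$$-\langle F_i(x),d_i\rangle<-\langle F_i(y),d_i\rangle.$$

Choose a strictly convex quadratic function on the segment $[x_i,y_i]$ whose derivatives along $d_i$ at the endpoints are these two numbers. Then both $x$ and $y$ solve the penalized system on $\prod[x_i,y_i]$.

For unbounded sets, a priori bounds suffice, and no sign condition at infinity is required. We combine Theorem 3.1 with a continuation argument of the kind used in finite dimensions [9].

**Theorem 3.2** *Let the $X_i$ be reflexive, let the $C_i$ be nonempty, closed and convex, and let $F$ be continuous and block $P_0$. Suppose that*

$$\bigcup_{\|q\|\le r}\operatorname{Sol}(F-q,C)\quad\text{is bounded for every } r>0. \tag{3.4}$$

*Then $\operatorname{Sol}(F-q,C)\ne\emptyset$ for every $q$. In particular, if $C=X$ and $\|F(x)\|\to\infty$ as $\|x\|\to\infty$, then $F$ is surjective.*

*Proof* The hypotheses are unchanged when a constant is subtracted from $F$, so we may take $q=0$. Put $r=\|F(a)\|+1$. Choose $R>1$ such that every point of the set in (3.4) satisfies $\|x-a\|\le R-1$. The set

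$$C^R=\{x\in C:\|x-a\|\le R\}$$

is a product of weakly compact convex sets.

Let $\phi$ be any regularizer with Lipschitz constants at most one. For $t\in[0,1]$, let $x(t)$ solve $V(\phi)$ on $C^R$ for the mapping $F-(1-t)F(a)$. By Lemma 2.4, $x(\cdot)$ is continuous. Also $x(0)=a$, since $a_i$ minimizes $\phi_i$.

Suppose that $\|x(t)-a\|<R$. By convexity, the inequalities defining $x(t)$ then hold on all of $C$. The subdifferential sum rule gives $\xi_i\in\partial\phi_i(x_i(t))$, with $\|\xi_i\|\le1$, such that

$$x(t)\in\operatorname{Sol}\bigl(F-(1-t)F(a)+\xi,\ C\bigr).$$

The choice of $R$ yields $\|x(t)-a\|\le R-1$. So the continuous function $\|x(t)-a\|$ starts at zero and takes no value in $(R-1,R)$. It follows that $\|x(1)-a\|\le R-1$.

By Theorem 3.1, some $x^*\in\operatorname{Sol}(F,C^R)$ is a norm limit of such points $x(1)$. Hence $\|x^*-a\|\le R-1$, and convexity gives $x^*\in\operatorname{Sol}(F,C)$.

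When $C=X$, condition (3.4) is exactly norm coercivity. □

We now turn to approximation. For one nonexpansive self-mapping of $B$, Halpern's iteration converges strongly to a fixed point [16]. The next theorem shows that this has no counterpart for two blocks.

A *deterministic evaluation method* for an unknown mapping $S_1:B\to B$ proceeds in rounds. In round $n$ it chooses a point of $B$, receives the exact value of $S_1$ there, and announces a real number $t_n$. Its choices may be arbitrary functions of the answers received so far. Methods that use several evaluations per iteration are included by repeating announcements.

The proof uses a resisting oracle in the sense of [17]. Computability questions for a single nonexpansive mapping are treated in [18]; here no computability restriction is imposed on the method.

**Theorem 3.3** *There is a mapping $S_2:B\times B\to B$, $2$-Lipschitz in its first variable and nonexpansive in its second, with the following property. For every deterministic evaluation method there is a nonexpansive $S_1:B\to B$ such that the system*

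$$x=S_1(x),\qquad y=S_2(x,y) \tag{3.5}$$

*has exactly one solution $(x^*,y^*)$, and $\bigl|t_n-\|y^*\|\bigr|\ge\frac12$ for infinitely many $n$.*

*Consequently, no deterministic method based on evaluations converges strongly to the solution of every uniquely solvable Lipschitz block $P_0$ system on $B\times B$. On $B\times B\times[0,1]$, the same holds for weak convergence.*

*Proof* *The second equation.* For $k\ge1$ put $s_k=1-4^{-k}$, and define

$$u(s)=\sum_{k\ge1}\max\bigl\{0,\ 1-4^{k+1}|s-s_k|\bigr\}\,e_k,\qquad Qe_k=4^{-k-1}e_k.$$

The coefficients of $u$ have disjoint supports. Thus $u(s)\in B$, $u(s_k)=e_k$ and $u(1)=0$, and $s\mapsto Qu(s)$ is $1$-Lipschitz. The mapping

$$S_2(x,y)=P_B\Bigl(y-Q\bigl(y-u(\|x\|^2)\bigr)\Bigr)$$

therefore has the stated Lipschitz constants.

The equation $y=S_2(x,y)$ means that $\langle Q(y-u),\,v-y\rangle\ge0$ for all $v\in B$, where $u=u(\|x\|^2)$. Taking $v=u$ and using the positivity of $Q$, we see that its only solution is

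$$y=u(\|x\|^2). \tag{3.6}$$

*The answers.* We construct $S_1$ while the method runs. At every moment we maintain:

- a stage number $k$;
- a finite set $D\subset B$, on which values $S_1(x)\in B$ have been fixed permanently;
- a provisional fixed point $c\notin D$ with $\|c\|^2=s_k$;
- a number $q_k<1$ strictly greater than the Lipschitz constant of the mapping on $D\cup\{c\}$ that equals $S_1$ on $D$ and fixes $c$.

Initially $k=1$, $D=\emptyset$, $c=\sqrt{s_1}\,e_1$ and $q_1=1/2$.

Suppose that the method queries $x$ in round $n$. If $x=c$, first move $c$ along its sphere by a positive distance of at most $2^{-n}$. The conditions above consist of finitely many strict inequalities, so a sufficiently small move preserves them. If $x\notin D$, define $S_1(x)\in B$ by Lemma 2.7 and add $x$ to $D$. Return $S_1(x)$.

If the method then announces $t_n>1/2$, we pass to stage $k+1$ in two operations.

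First, add the point $p=(1-2\varepsilon)c$ to $D$, with $S_1(p)=(1-\varepsilon)c$. Here $0<\varepsilon\le2^{-k}$ is chosen so small that $p$ is a new point and the Lipschitz constant remains below one. This is possible because the ratio for the pair $(p,c)$ is $1/2$, while the ratios for the pairs $(p,x)$ with $x\in D$ tend to those for $(c,x)$ as $\varepsilon\to0$.

Second, take a unit vector $e$ orthogonal to $c$, $D$ and $S_1(D)$. Replace $c$ by $c'=c+\sigma e$, where $\sigma^2=s_{k+1}-s_k$. For $x\in D$,

$$\|S_1(x)-c'\|^2=\|S_1(x)-c\|^2+\sigma^2<\|x-c\|^2+\sigma^2=\|x-c'\|^2.$$

Hence a suitable $q_{k+1}<1$ exists.

*The limit.* The lengths of the moves of $c$ are summable, so $c$ converges in norm to some $c_\infty$. The permanent values, together with $c_\infty\mapsto c_\infty$, define a nonexpansive mapping. By Lemma 2.7, extend it to $S_1:B\to B$ with the same Lipschitz constant. When run on this mapping, the method makes exactly the queries and announcements above.

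Suppose first that there is a last stage $k$. Then $S_1$ is $q_k$-Lipschitz, and its only fixed point is $c_\infty$, with $\|c_\infty\|^2=s_k$. By (3.6), $\|y^*\|=1$. However, $t_n\le1/2$ for all large $n$.

Suppose instead that there are infinitely many stages. Then $\|c_\infty\|=1$. Let $v\in B$ be any fixed point of $S_1$. For each added point $p$, the inequality $\|S_1(p)-v\|\le\|p-v\|$ gives

$$\langle c,v\rangle\ge(1-2\varepsilon)\|c\|^2,$$

with the values of $c$ and $\varepsilon$ used to define $p$. In the limit, $\langle c_\infty,v\rangle\ge1$, so $v=c_\infty$. The solution is again unique, and (3.6) gives $y^*=0$. However, $t_n>1/2$ for infinitely many $n$. This proves the first assertion.

The gain matrix of (3.5) is bounded entrywise by $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$, so the system is block $P_0$ by Lemma 2.6. Since $S_2$ and $P_B$ are fixed, evaluating them gives no information about $S_1$. Strongly convergent approximations $(x_n,y_n)$ would give $t_n=\|y_n\|\to\|y^*\|$, which is impossible.

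For weak convergence, add the equation $t=\|y\|$ on $[0,1]$. The gain matrix remains triangular with diagonal entries at most one, and weak convergence implies convergence of the scalar block. □

We close with consequences of Theorems 3.1 and 3.2 in Hilbert spaces. For $m=1$, the first is Browder's fixed point theorem [19].

**Corollary 3.1** *Let $C_1,\dots,C_m$ be nonempty bounded closed convex subsets of real Hilbert spaces, and let $S:C\to C$ be continuous. Suppose that for any two distinct points $x,y\in C$ there is an $i$ with*

$$x_i\ne y_i\quad\text{and}\quad\|S_i(x)-S_i(y)\|\le\|x_i-y_i\|.$$

*Then $S$ has a fixed point.*

*Proof* By the Cauchy–Schwarz inequality, $I-S$ is block $P_0$. Apply Theorem 3.1 and case (3) of the introduction. □

Perov's theorem [20] requires one matrix of Lipschitz constants, valid on the whole domain, with spectral radius less than one. On bounded convex sets in Hilbert spaces, the matrix may vary from point to point and its spectral radius may equal one.

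**Corollary 3.2** *Let $C_1,\dots,C_m$ be nonempty bounded closed convex subsets of real Hilbert spaces. If $S:C\to C$ has a gain matrix with $\rho(\Gamma(x))\le1$ at every $x\in C$, then $S$ has a fixed point.*

*Proof* Combine Lemma 2.6 with Theorem 3.1. □

**Remark 3.2** The bound one cannot be increased. For $0<\varepsilon\le1$, the mapping

$$R(x)=\bigl(\varepsilon(1-\|x\|),\,x_1,\,x_2,\dots\bigr)$$

of Kakutani type [21] is a $\sqrt{1+\varepsilon^2}$-Lipschitz self-mapping of $B$ with no fixed point.

Nor can (1.4) be replaced by strong monotonicity of each $F_i$ in its own variable. The mapping $F(x,y)=(x-R(y),\,y-x)$ on $B\times B$ has that property, and (1.1) has no solution for it.

**Corollary 3.3** *Let $K$ be a nonempty bounded closed convex subset of a real Hilbert space $H$, and let $S$ be given by* (1.3). *Assume one of the following.*

(1) *The data are defined on $K$, and $S$ maps $K\times K$ into itself. The latter is automatic when $g_1=g_2=I$.*

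(2) *The data are defined on $H$, and $\|g_i(x)\|\to\infty$ as $\|x\|\to\infty$ for $i=1,2$.*

*Suppose that at every point of its domain $S$ has a gain matrix satisfying*

$$\gamma_{11}\le1,\qquad\gamma_{22}\le1,\qquad\gamma_{12}\gamma_{21}\le(1-\gamma_{11})(1-\gamma_{22}). \tag{3.7}$$

*Then* (1.2) *has a solution, in $K\times K$ in case* (1) *and in $H\times H$ in case* (2).

*Proof* For a nonnegative $2\times2$ matrix, (3.7) is equivalent to $\rho(\Gamma)\le1$. Case (1) follows from Corollary 3.2.

In case (2), $I-S$ differs from $(g_1(x),g_2(y))$ by a bounded mapping, so it is norm coercive. Lemma 2.6 and Theorem 3.2 give a zero of $I-S$. □

**Remark 3.3** Under the hypotheses of [6, Theorem 3.1], and in the notation used there,

$$\gamma_{11}\le\theta_2,\qquad\gamma_{22}\le\theta_5,\qquad\gamma_{12}\le\theta_1+\theta_3,\qquad\gamma_{21}\le\theta_4+\theta_6.$$

Conditions (4) and (6) of that theorem are thus a strict and uniform form of (3.7).

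The Lipschitz condition "in the first variable" used in [6] forces each $T_i$ to be independent of its second variable; see [22] for a discussion of such conditions. Corollary 3.3 allows dependence on both variables.

Finally, (3.5) is an instance of (1.2) that satisfies (3.7). Take $K=B$, $f_i=g_i=I$, $\lambda=\mu=1$, and

$$T_1(y,x)=y-S_1(x),\qquad T_2(x,y)=x-S_2(x,y).$$

So when the strict inequalities are relaxed to (3.7), solutions still exist in the setting of Corollary 3.3, but no deterministic projection method based on evaluations converges strongly on the whole class.
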